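# Graded Mass Matrices for the Filter-Free Boundary Feedback Stabilization of Three-Dimensional Magnetizable Piezoelectric Bars and Anisotropic Wave Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard Finite Element models of boundary-damped waves lose their decay rate as the mesh size $h$ tends to zero. For coupled systems the usual remedy is to compute the spectrum and filter each of its branches. We show that it suffices to change the quadrature of the mass matrix: a rule close to the midpoint rule is blended with mass lumping, and the weight of the blend is a linear function of one coordinate with a small positive slope. The stiffness matrix and the nearest-neighbor stencil are kept, and no viscosity is added. For constant coefficients and velocity feedback on the whole boundary, we prove exponential decay with a rate independent of $h$ in two settings. The first is a rectangular piezoelectric bar governed by three-dimensional elasticity and the full Maxwell equations, with scalar density and permeability and arbitrary elastic, dielectric and piezoelectric tensors. The second is anisotropic elasticity, or a coupled wave system with potential energy positive definite in the gradient, on any bounded $C^{1,1}$ domain. One model serves all positive definite feedback gains, and its solutions converge to those of the PDE uniformly on $[0,\infty)$. With zero slope, uniform decay fails. For the one-dimensional clamped beam, a linear blend of the lumped and consistent masses has an explicit uniform decay rate.

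## 1. Introduction

In a piezoelectric solid, strain and electric displacement drive each other. When the magnetic field is retained, elastic and electromagnetic waves are coupled in the principal part of the equations [25]. For a thin beam, the displacement $v$ and the charge $p$ form a vector $u=(v,p)$ satisfying

$$C_1\ddot u=C_2u_{xx},\qquad u(0,t)=0,\qquad (C_2u_x+C_3\dot u)(L,t)=0, \tag{1.1}$$

where $C_1,C_2$ contain the material constants and $C_3$ the feedback gains [6, 19].

We study the multidimensional form of this problem. Let $\Omega\subset\mathbb R^d$ be a bounded domain with boundary $\Gamma$ and outer normal $\nu$. The state $u$ has $n$ components and satisfies

$$\int_\Omega C_1\ddot u\cdot\phi+\int_\Omega C_2\mathcal Du\cdot\mathcal D\phi+\int_\Gamma C_3\gamma\dot u\cdot\gamma\phi=0\qquad(\phi\in V), \tag{1.2}$$

where $V=\{\phi\in L^2(\Omega):\mathcal D\phi\in L^2(\Omega),\ \gamma\phi\in L^2(\Gamma)\}$. The matrices $C_1,C_2$ are constant, symmetric and positive definite. The gain $C_3(x)$ is measurable, symmetric, bounded and uniformly positive definite. The energy is

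$$E(t)=\frac12\int_\Omega C_1\dot u\cdot\dot u+C_2\mathcal Du\cdot\mathcal Du .$$

Writing $\nabla^s$ for the symmetric gradient, we consider two settings.

**(P) The magnetizable piezoelectric bar.** Here $\Omega=(0,1)^3$, $u=(v,p)\in\mathbb R^6$, $C_1$ is diagonal, and

$$\mathcal Du=(\nabla^sv,\operatorname{curl}p),\qquad \gamma u=(v,\nu\times p).$$

The magnetic field is $\mathsf H=\dot p$ and the electric displacement is $\mathsf D=\operatorname{curl}p$. The stress and electric field are $(\mathsf S,\mathsf E)=C_2(\nabla^sv,\mathsf D)$. For $C_1=\operatorname{diag}(\rho,\mu)$ and $C_3=\operatorname{diag}(k_1,k_2)$, equation (1.2) reads

$$\rho\ddot v=\operatorname{div}\mathsf S,\quad \mu\dot{\mathsf H}=-\operatorname{curl}\mathsf E,\quad \dot{\mathsf D}=\operatorname{curl}\mathsf H,\qquad \mathsf S\nu=-k_1\dot v,\quad \nu\times\mathsf E=k_2\mathsf H_{\rm tan}\ \text{ on }\Gamma .$$

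The data obey Gauss's law $\operatorname{div}\mu\mathsf H=0$. Every rectangular bar with scalar $\rho,\mu$ takes this form after the axes are rescaled, with $v,p$ transformed as covectors.

**(E) Elliptic systems on curved domains.** Here $d\ge2$, $\Omega$ is any bounded $C^{1,1}$ domain, and $\gamma u=u|_\Gamma$. Either $\mathcal D=\nabla$ with $n$ arbitrary, or $\mathcal D=\nabla^s$ with $n=d$. This covers anisotropic elasticity and the anti-plane motions of a magnetizable piezoelectric cylinder.

### 1.1. Related Literature on the PDE Model

The beam equations were derived by Morris and Özer [19], and exponential stability with two gains was proved in [21]. Boundary stabilization in several dimensions has been studied by multipliers, under geometric hypotheses, for anisotropic elasticity [2] and for piezoelectricity with Maxwell's equations [3]. For scalar waves on smooth domains the geometric theory is due to Bardos, Lebeau and Rauch [8]. Our proofs use none of these stability results.

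### 1.2. Related Literature on Model Reductions

Standard discretizations have short waves with vanishing group velocity, which destroy uniform observability and stability [7, 14, 26]. The classical remedies are Fourier filtering [14], numerical viscosity [22], and mixed Finite Elements or order-reduction Finite Differences (ORFD) [7, 10, 16].

Aydın, Özer and Walterman [6] compare Finite Elements and ORFD for (1.1). The two models differ only in the mass matrix. ORFD is uniformly stable, whereas the Finite Element spectrum must be computed, separated into branches, and filtered by an amount that depends on the gains. They ask how spurious modes can be removed without a spectral decomposition. Aydın [5] has since characterized the uniformly observable one-dimensional schemes that repeat a single nodal cell. In particular, every element with a positive definite element mass fails.

In several dimensions, mixed elements have been studied for the wave equation on a square [11]; see [5] for further references. Filtering has been used for Maxwell's equations on a cube [20] and for high-order wave schemes on Cartesian grids [15].

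The closest idea to ours is due to Ervedoza, Marica and Zuazua [12]. They grade the *mesh* of the one-dimensional wave equation so that slow waves are bent toward the observed end. In two dimensions, graded meshes can also trap waves on closed loops [9]. Shifted quadrature points and constant blends of mass matrices are established tools for reducing dispersion [1, 13].

### 1.3. Our Contributions and Content

We let the mass matrix vary in space. Its base rule has a parameter $\tau$, where $\tau=0$ gives the ORFD mass, and its grading has slope $\epsilon$. The main result, Theorem 4.2, states that in both (P) and (E), for small $\tau>0$ and then small $\epsilon>0$,

$$E_h(t)\le e^{\pi}e^{-c\epsilon^2t}E_h(0)$$

with $c>0$ independent of $h$. The only condition on the data is the discrete Gauss law in (P). The admissible $\tau$ and $\epsilon$ do not depend on the gains. We know of no earlier conservative, unfiltered local scheme with such a bound for Maxwell's equations or for anisotropic systems in several dimensions.

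The proof never separates the spectral branches, which may cross. It has three ingredients.

1. For small $\tau$, the dispersion surfaces contain no line in a direction normal to $\Gamma$.
2. A division argument of Malgrange type [17] then bounds the solution within a wavelength of $\Gamma$. This replaces the sign conditions of the multiplier method, so $\Omega$ need not be star-shaped.
3. The grading acts on short waves as a constant force. As in the Stark effect [4], it has a positive commutator with a function of the wave number. This function is scalar, so it treats all branches at once.

Section 2 defines the model and shows that the grading is necessary. Section 3 proves an observation estimate on the lattice. Section 4 establishes stability, observability and convergence. Section 5 treats the clamped beam (1.1) with explicit constants, and Section 6 lists what remains open.

## 2. Model Reduction by Finite Elements with a Graded Mass Matrix

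Translate $\Omega$ into $\{x_1>0\}$. Throughout, $h\le h_0(\Omega)$ is small, and $1/h\in\mathbb N$ in (P). The *cells* are the open cubes of the lattice $h\mathbb Z^d$. A cell is *inner* if it meets $\Omega$, and *outer* otherwise. Let $\Omega_h$ be the union of the closed inner cells.

We use continuous multilinear splines, except that the field $p$ in (P) is discretized by lowest-order edge elements [18]. The unknowns are the nodal values and, for $p$, the tangential component on each edge. Let $V_h$ be the resulting space on $\Omega_h$. Unknowns whose node or edge lies in $\partial\Omega_h$ are *boundary unknowns*.

In (P), put $\gamma_h=\gamma$. In (E), put $\gamma_hw=w\circ\pi_h$, where $\pi_h$ maps $\Gamma$ to the boundary nodes, moves points by $O(h)$, and gives each boundary node a preimage of measure comparable to $h^{d-1}$. To construct $\pi_h$, cut $\Gamma$ into patches of diameter $O(h)$ and measure comparable to $h^{d-1}$. Assign each boundary node to a nearest patch, and divide each patch equally among its nodes. Send any unused patch to a nearest boundary node.

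On a cell $Q$ with center $x_Q$, every finite element function has the form

$$w(x_Q+hy/2)=\sum_{I\subset\{1,\dots,d\}}w_I\prod_{l\in I}y_l .$$

The quadrature rule with nodes $y\in\{\pm\tau\}^d$ gives the cell mass

$$m_Q^\tau(w,\phi)=h^d\sum_I\tau^{2|I|}\,C_1w_I\cdot\overline{\phi_I}. \tag{2.1}$$

The values $\tau=0,\ 1/\sqrt3,\ 1$ give the ORFD, consistent and lumped masses. For $0<\tau\le1$, define the **graded mass**

$$m_h=\sum_{Q\text{ inner}}\Big[(1-\epsilon x_{Q,1})\,m_Q^\tau+\epsilon x_{Q,1}\,m_Q^1\Big], \tag{2.2}$$

where $0\le\epsilon\le1$ is so small that each bracket is a convex combination. The reduced model is

$$m_h(\ddot u,\phi)+a_h(u,\phi)+b_h(\dot u,\phi)=0\qquad(\phi\in V_h), \tag{2.3}$$

$$a_h(u,\phi)=\int_{\Omega_h}C_2\mathcal Du\cdot\overline{\mathcal D\phi},\qquad b_h(w,\phi)=\int_\Gamma C_3\gamma_hw\cdot\overline{\gamma_h\phi}.$$

Its energy $E_h=\frac12m_h(\dot u,\dot u)+\frac12a_h(u,u)$ satisfies $\dot E_h=-b_h(\dot u,\dot u)$. Without feedback the model is conservative.

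In (P), let $\mathcal G_h$ consist of the fields $(0,\nabla\varphi)$ with $\varphi$ a multilinear spline vanishing on $\Gamma$. In (E), let $\mathcal G_h=\{0\}$. Let $X_h$ be the $m_h$-orthogonal complement of $\mathcal G_h$ in $V_h$. The condition $\dot u\in X_h$ is the discrete Gauss law. It is preserved by (2.3), since $\mathcal D$ and $\gamma_h$ vanish on $\mathcal G_h$.

We equip $\mathcal H_h=\mathcal DV_h\times X_h$ with the norm $\|z\|^2=2E_h$, where $z=(\mathcal Du,\dot u)$. Then (2.3) becomes

$$\dot z=\mathcal A_hz,\qquad \mathcal A_h=\mathcal A_h^0-\mathcal B_hC_3\mathcal B_h^*,\qquad \mathcal B_h^*(e,w)=\gamma_hw,$$

with $\mathcal A_h^0$ skew-adjoint.

Constants $c,C>0$ may depend on $\Omega,C_1,C_2,\tau$ and on parameters fixed in the statement at hand. They never depend on $h$, $\epsilon$ or the frequency. The norms $\|w\|$ and $\|\mathcal Dw\|$ are taken in $L^2(\Omega_h)$, and $\|\gamma_hw\|$ in $L^2(\Gamma)$.

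### 2.1. Fourier Symbols of the Control-Free System

Store the unknown of the edge $[x,x+h\mathbf e_l]$ at the node $x$. A finite element function on $\mathbb R^d$ is then an array $W:h\mathbb Z^d\to\mathbb C^n$. We write $\nabla_h$ for forward difference quotients, and

$$\|W\|^2=h^d\sum_x|W(x)|^2,\qquad \widehat W(\xi)=\sum_xW(x)e^{-ix\cdot\xi/h},\qquad \xi\in[-\pi,\pi]^d .$$

A Fourier multiplier is identified with its symbol $F(\xi)$, so that

$$[x_l,F]=ih\,\partial_lF. \tag{2.4}$$

The array $W$ of $w\in V_h$ is obtained by setting all unknowns outside $\Omega_h$ to zero. Let $\tilde w$ be the corresponding function on $\mathbb R^d$. Then $\|W\|^2\asymp\|w\|^2\asymp m_h(w,w)$. Also, $\|\gamma_hw\|^2$ is comparable to $h^{d-1}$ times the sum of the squared boundary unknowns. On an outer cell only boundary unknowns can be nonzero, so

$$\|\tilde w\|_{L^2(\mathbb R^d\setminus\Omega_h)}+h\|\mathcal D\tilde w\|_{L^2(\mathbb R^d\setminus\Omega_h)}\le Ch^{1/2}\|\gamma_hw\|. \tag{2.5}$$

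Let $\Sigma_h=\{x:\operatorname{dist}(x,\Gamma)\le3\sqrt d\,h\}$. Every square-summable array satisfies the trace inequality

$$\|1_{\Sigma_h}\Phi\|^2\le Ch\,\|\Phi\|\,\|\nabla_h\Phi\|. \tag{2.6}$$

Indeed, $\Sigma_h$ splits into boundedly many pieces, each meeting the lattice lines of some coordinate direction in boundedly many points. On one line, $\sup|\Phi|^2\le2(h\sum|\Phi|^2)^{1/2}(h\sum|\nabla_h\Phi|^2)^{1/2}$.

Summing over *all* cells, define $K,M,B,T$ by

$$h^{-2}\langle KW,\Phi\rangle=\int_{\mathbb R^d}C_2\mathcal Dw\cdot\overline{\mathcal D\phi},\qquad \langle MW,\Phi\rangle=\sum_Qm_Q^\tau(w,\phi),$$

$$\langle BW,\Phi\rangle=\sum_Q(m_Q^1-m_Q^\tau)(w,\phi),\qquad \langle TW,\Phi\rangle=\sum_Qx_{Q,1}(m_Q^1-m_Q^\tau)(w,\phi).$$

The symbols $K,M,B$ are Hermitian trigonometric polynomials, independent of $h$ and of degree at most one in each variable. The operator $T$ is symmetric. Since $x_{Q,1}=x_1\pm h/2$ at each vertex $x$ of $Q$,

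$$T=x_1B+hB' \tag{2.7}$$

for a fixed trigonometric polynomial $B'$.

Put $\mathsf m(s)=\cos^2(s/2)+\tau^2\sin^2(s/2)$. On nodal components, $M=C_1\prod_j\mathsf m(\xi_j)$. In (P), $M$ is diagonal, and its entry for $p_l$ is a positive multiple of $\prod_{j\ne l}\mathsf m(\xi_j)$. In particular $M\ge c$.

**Lemma 2.1.** *For $\xi\ne0$, the matrix $K(\xi)$ has constant rank $r$, and its nonzero eigenvalues lie in $[c|\xi|^2,C|\xi|^2]$. In (E), $r=n$. In (P), the kernel is spanned by $(0,\delta(\xi))$, where $\delta_l=e^{i\xi_l}-1$. If $\tau<1$, then $B\ge cK$.*

*Proof.* For nodal fields, Korn's inequality on $\mathbb R^d$ and norm equivalence on a cell give $\|\mathcal Dw\|_{L^2(\mathbb R^d)}\asymp\|\nabla_hW\|$. For edge fields, $\|\operatorname{curl}w\|_{L^2(\mathbb R^d)}\asymp\|\nabla_h\times W\|$. The singular values of $\delta\times$ are $|\delta|,|\delta|,0$. The assertions on $K$ now follow from the min–max principle. Finally, (2.1) gives $(m_Q^1-m_Q^\tau)(w,w)\ge ch^2\int_Q|\nabla w|^2$. ∎

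It follows that $K=K_2+O(|\xi|^3)$, with $K_2$ a homogeneous quadratic. The next lemma is the reason for choosing the base rule near ORFD. Let $\mathcal N$ be the unit sphere in (E), and $\{\pm\mathbf e_1,\pm\mathbf e_2,\pm\mathbf e_3\}$ in (P).

**Lemma 2.2.** *There is $\tau_0\in(0,1)$, depending only on $\mathcal D$ and $C_2$, with the following property. If $0<\tau\le\tau_0$, $\lambda>0$, $\xi\in\mathbb R^d$ and $\nu\in\mathcal N$, then the entire function $t\mapsto\det(K-\lambda^2M)(\xi+t\nu)$ is not identically zero.*

*Proof.* Define $\sigma$ by $\tanh(\sigma/2)=\tau$, so that $\mathsf m(\pi+i\sigma)=0$. Choose $l$ with $|\nu_l|$ maximal. Choose $t\in\mathbb C$ so that $\zeta=\xi+t\nu$ has $\zeta_l=\pi+i\sigma$. Then $|\operatorname{Im}\zeta_j|\le\sigma$ for all $j$. Note that $K$ is periodic and independent of $\tau$.

In (E), $M(\zeta)=0$, while $K(\operatorname{Re}\zeta)$ is uniformly positive definite. Hence $K(\zeta)$ is invertible for small $\sigma$.

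In (P), $\zeta_j$ is real for $j\ne l$. So $M(\zeta)$ has a single nonzero entry $M_l>0$, that of $p_l$. Since $\det K\equiv0$,

$$\det(K-\lambda^2M)(\zeta)=-\lambda^2M_l\det K^{(l)}(\zeta),$$

where $K^{(l)}$ is $K$ without the row and column of $p_l$. At $\operatorname{Re}\zeta$, the null vector of $K$ has $p_l$-component $\delta_l=-2$. Thus $K^{(l)}(\operatorname{Re}\zeta)$ is positive definite, uniformly by compactness. Hence $K^{(l)}(\zeta)$ is invertible for small $\sigma$. ∎

### 2.2. Lack of Uniform Stability without Grading

**Theorem 2.3.** *Let $\epsilon=0$ and $0<\tau\le1$. For no gain $C_3$ is (2.3) exponentially stable on $\mathcal H_h$ uniformly as $h\to0$.*

*Proof.* We use the usual stationary wave packet [26]. Let $\lambda^2$ be the maximum over $\xi$ of the largest eigenvalue of $M^{-1}K$, attained at $\xi_*$. Then $P=\lambda^{-2}K-M\le0$, and $P(\xi_*)$ has a null vector $\mathbf a\ne0$.

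Because $P\le0$, the form of $\partial_lP(\xi_*)$ vanishes on $\ker P(\xi_*)$. So there are vectors $\mathbf a_l$ with $P(\xi_*)\mathbf a_l=-\partial_lP(\xi_*)\mathbf a$. For $0\ne\psi\in C_c^\infty(\Omega)$, set

$$W=e^{ix\cdot\xi_*/h}\Big(\psi\,\mathbf a-ih\sum_l\partial_l\psi\,\mathbf a_l\Big).$$

Taylor's formula gives $\|PW\|\le Ch^2\|W\|$, and $\gamma_hw=0$. With $\omega=\lambda/h$ and $z=(\mathcal Dw/(i\omega),w)$, we obtain $\|(i\omega-\mathcal A_h)z\|\le Ch\|z\|$ in $\mathcal DV_h\times V_h$. The generator vanishes on $\{0\}\times\mathcal G_h$, so the component of $z$ in that space is $O(h^2)\|z\|$. The resolvents on $\mathcal H_h$ are therefore not uniformly bounded on the imaginary axis. ∎

## 3. Boundary Observation on the Lattice

In Sections 3 and 4 we fix $0<\tau\le\tau_0$. In this section we also fix $\omega_0,\Lambda>0$, and consider

$$\omega_0\le\omega\le\Lambda/h,\qquad \lambda=h\omega .$$

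The time-harmonic operator and its frozen versions are

$$P=\lambda^{-2}K-M-\epsilon T,\qquad P_\vartheta=\lambda^{-2}K-M-\vartheta B\quad(\vartheta\in\mathbb R).$$

We use the norms $\|Z\|_k=\|(1+|\xi|^2/\lambda^2)^{k/2}Z\|$, so that $\|Z\|_1\asymp\|Z\|+\omega^{-1}\|\nabla_hZ\|$. The closed $R/\omega$-neighborhoods of $\Omega$ and $\Gamma$ are denoted by $\Omega^R$ and $\Gamma^R$. All arrays in this section have finite support.

### 3.1. Estimates within a Wavelength of the Boundary

**Lemma 3.1.** *There are $\vartheta_0,C>0$ with the following property. For all $0<\lambda\le\Lambda$, $|\vartheta|\le\vartheta_0$, $\xi\in[-\pi,\pi]^d$ and $\nu\in\mathcal N$, there is $\varrho\in[\frac14,\frac12]$ such that*

$$|P_\vartheta(\xi+t\lambda\nu)^{-1}|\le C\qquad\text{for }|t-i|=\varrho .$$

*Proof.* Otherwise there is a sequence of parameters with $\vartheta\to0$ along which the best constant tends to infinity. Pass to a subsequence on which $\lambda,\xi,\nu$ converge and one of the following cases holds.

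*Case 1: $\lambda$ has a positive limit.* The matrix functions of $t$ converge locally uniformly. By Lemma 2.2, the determinant of the limit is not identically zero. A circle avoiding its zeros gives a contradiction.

*Case 2: $\lambda\to0$ and $\xi/\lambda\to\xi'$.* The limit is $K_2(\xi'+t\nu)-M(0)$. For large real $t$, Lemma 2.1 shows that each eigenvalue of $M(0)^{-1}K_2(\xi'+t\nu)$ is zero or exceeds one. The limit is invertible for such $t$, and we conclude as in Case 1.

*Case 3: $\lambda/|\xi|\to0$.* Put $\zeta=\xi+t\lambda\nu$, $\tilde M=(M+\vartheta B)(\zeta)$ and $N(t)=|\xi|^{-2}\tilde M^{-1}K(\zeta)$. For $|t|\le2$ we have $|K(\zeta)-K(\xi)|\le C\lambda|\xi|$. Along a subsequence, $N(t)$ therefore converges uniformly to a constant diagonalizable matrix of rank $r$.

Let $\Pi(t)$ be the Riesz projection of $N(t)$ for the eigenvalues near zero. It is uniformly bounded, and $N(t)$ has a uniformly bounded inverse on the $r$-dimensional space $\ker\Pi(t)$. The minors of $K$ of order $r+1$ vanish on $\mathbb R^d$, hence on $\mathbb C^d$. Thus $\operatorname{rank}N(t)\le r$, which forces $N\Pi=0$. Consequently

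$$P_\vartheta(\zeta)^{-1}=\big(|\xi|^2\lambda^{-2}N-I\big)^{-1}\tilde M^{-1}=\big(-\Pi+O(\lambda^2/|\xi|^2)\big)\tilde M^{-1}$$

is bounded, again a contradiction. ∎

**Lemma 3.2.** *Let $|\vartheta|\le\vartheta_0$, $\nu\in\mathcal N$ and $s\in\mathbb R$. If $Z$ is supported in $\{x\cdot\nu\le s\}$, then*

$$\|e^{-\omega(s-x\cdot\nu)}Z\|\le C\|P_\vartheta Z\| .$$

*Proof.* Increasing $s$ by $\sqrt d\,h$ changes the left side by a bounded factor. We may thus assume that $Y=P_\vartheta Z$ is also supported in the half-space. Let $Z_\xi(t)=e^{it\omega s}\widehat Z(\xi+t\lambda\nu)$, and define $Y_\xi(t)$ likewise. These functions are entire in $t$, and

$$Y_\xi(t)=P_\vartheta(\xi+t\lambda\nu)Z_\xi(t).$$

The maximum principle, Lemma 3.1 and the mean value inequality give

$$|Z_\xi(i)|^2\le C\max_{|t-i|\le1/2}|Y_\xi(t)|^2\le C\iint_{|t-i|<1}|Y_\xi(t)|^2 .$$

As a function of $\xi$, $Y_\xi(t)$ is the Fourier transform of $e^{it\omega(s-x\cdot\nu)}Y$. This array has norm at most $\|Y\|$ when $\operatorname{Im}t\ge0$. Integrate in $\xi$ and apply Parseval's identity. ∎

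From now on, $\epsilon$ is so small that $\epsilon x_1\le\vartheta_0$ on $\Gamma$.

**Lemma 3.3.** *Fix $R>0$. If $Z$ is supported in $\Omega^R$, then*

$$\|1_{\Gamma^R}Z\|\le C\big(\|PZ\|+\omega^{-1/2}\|Z\|_1\big).$$

*Proof.* Put $\ell=\omega^{-1/2}$, so that $h+\omega^{-1}\le C\ell$. Choose $\psi\in C_c^\infty$ such that the functions $\psi_j(x)=\psi(x/\ell-j)$, $j\in\mathbb Z^d$, satisfy $\sum\psi_j^2=1$. Consider those $j$ for which $\operatorname{supp}\psi_j$ meets $\Gamma^R$. Pick $y_j\in\Gamma$ within $C\ell$ of this support, and put $\vartheta_j=\epsilon y_{j,1}$.

In (E), the uniform exterior and interior ball conditions give

$$(x-y_j)\cdot\nu(y_j)\le C|x-y_j|^2\ \text{ on }\overline\Omega,\qquad (x-y_j)\cdot\nu(y_j)\ge-C|x-y_j|^2\ \text{ on }\Gamma .$$

Since $\ell^2=1/\omega$, the array $\psi_jZ$ is supported in a half-space whose boundary is within $C/\omega$ of every point of $\Gamma^R\cap\operatorname{supp}\psi_j$. In (P), use the six half-spaces of the faces, moved outward by $R/\omega$. Every point of $\Gamma^R$ is within $2R/\omega$ of the boundary of one of them. In both settings, Lemma 3.2 gives

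$$\|1_{\Gamma^R}\psi_jZ\|\le C\|P_{\vartheta_j}\psi_jZ\|\le C\big(\|\psi_jPZ\|+\|[P,\psi_j]Z\|+\ell\|\psi_jZ\|\big). \tag{3.1}$$

The last term bounds $(P-P_{\vartheta_j})\psi_jZ$, by (2.7).

Write $KZ(x)=\sum_kK_kZ(x+hk)$. Since $\nabla K(0)=0$, we have $\sum_kk_lK_k=0$, and hence

$$\begin{aligned}[K,\psi_j]Z(x)={}&\sum_kK_k\big(\psi_j(x+hk)-\psi_j(x)\big)\big(Z(x+hk)-Z(x)\big)\\&+\sum_kK_k\big(\psi_j(x+hk)-\psi_j(x)-hk\cdot\nabla\psi_j(x)\big)Z(x).\end{aligned}$$

The operator $M+\epsilon T$ has a nearest-neighbor stencil with bounded coefficients near $\Omega^R$. By bounded overlap of the supports,

$$\Big(\sum_j\|[P,\psi_j]Z\|^2\Big)^{1/2}\le C\Big(\frac{h}{\lambda\ell}+\frac{h^2}{\lambda^2\ell^2}+\frac h\ell\Big)\|Z\|_1\le C\omega^{-1/2}\|Z\|_1 .$$

Square (3.1) and sum over $j$. ∎

### 3.2. Multipliers for Long and Short Waves

**Theorem 3.4.** *For each $\eta\in(0,1)$ there are $\epsilon_0,C>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, let $W$ be supported in $\Omega_h$, and suppose that $PW=F+G$ with $G$ supported in $\Sigma_h$. Then*

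$$\|W\|_{-1}\le\eta\|W\|+C\epsilon^{-1}\mathcal R,\qquad \mathcal R:=\omega\|F\|_{-2}+\omega^{1/2}\|G\|_{-2}.$$

*Proof.* **Step 1: small $\lambda$.** We first smooth $W$ on a fraction of a wavelength. Put $J=\lceil\eta/(4\sqrt d\,\lambda)\rceil$ and

$$\chi(\xi)=\prod_{l=1}^d\Big(\frac1J\sum_{k=0}^{J-1}e^{ik\xi_l}\Big)^4,\qquad Z=\chi W .$$

The operator $\chi$ enlarges supports by at most $1/\omega$, and

$$|1-\chi|\le\frac{\eta|\xi|}{2\lambda},\qquad |\chi|\le C\Big(1+\frac{|\xi|}\lambda\Big)^{-4},\qquad |\partial_1\chi|\le\frac2\lambda .$$

Thus $\|W-Z\|_{-1}\le\frac\eta2\|W\|$ and $\|Z\|_2\le C\|W\|$. By (2.4) and (2.7), the commutator $[P,\chi]=-i\epsilon h(\partial_1\chi)B$ has norm at most $C\epsilon/\omega$. Since $PZ=\chi F+\chi G+[P,\chi]W$, we obtain, with Lemma 3.3,

$$\|PZ\|\le C\omega^{-1/2}(\mathcal R+\epsilon\|W\|),\qquad \|1_{\Gamma^R}Z\|\le C\omega^{-1/2}(\mathcal R+\|W\|) \tag{3.2}$$

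for any fixed large $R$.

Now use the discrete dilation multiplier

$$A=\frac1{2\lambda}\sum_l\big(x_l\sin\xi_l+\sin\xi_l\,x_l\big).$$

It is symmetric, and $\|AY\|\le C\|Y\|_1$ for $Y$ supported in $\Omega^R$. The array $A\chi G$ is supported in $\Gamma^R$ and has norm at most $C\omega^{-1/2}\mathcal R$. Therefore

$$\begin{aligned}\omega|\langle PZ,AZ\rangle|&\le\omega\|\chi F+[P,\chi]W\|\,\|AZ\|+\omega\|A\chi G\|\,\|1_{\Gamma^R}Z\|\\&\le C\mathcal R(\mathcal R+\|W\|)+C\epsilon\|W\|^2.\end{aligned} \tag{3.3}$$

For any symbol $S$, (2.4) gives $i\omega[S,A]=\sum_l\sin\xi_l\,\partial_lS$. This equals $2K+O(|\xi|^3)$ for $S=K$, and is $O(|\xi|)$ for $S=M$. Moreover,

$$\omega[x_1,A]=\tfrac i2(x_1\cos\xi_1+\cos\xi_1\,x_1).$$

So $T$ and $\omega[T,A]$ are uniformly bounded on arrays supported in $\Omega^R$. It follows that

$$\langle i\omega[P,A]Z,Z\rangle=2\langle PZ,Z\rangle+2\langle MZ,Z\rangle+O\big((\lambda+\epsilon)\|Z\|_2^2\big).$$

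The left side has modulus at most $2\omega|\langle PZ,AZ\rangle|$. By (3.2), (3.3) and $M\ge c$,

$$\|Z\|^2\le C\mathcal R(\mathcal R+\|W\|)+C(\lambda+\epsilon)\|W\|^2 .$$

Hence there is $\lambda_0>0$, independent of $\epsilon$, such that $\|Z\|\le\frac\eta2\|W\|+C\mathcal R$ whenever $\lambda\le\lambda_0$ and $\epsilon$ is small. This proves the theorem for $\lambda\le\lambda_0$.

**Step 2: $\lambda_0\le\lambda\le\Lambda$.** The norms $\|\cdot\|_k$ are now uniformly equivalent. Let $q=(\det P_0)^2$, and let $\bar q$ be its mean over $\xi_1$. Lemma 2.2 with $\nu=\mathbf e_1$ shows that $\bar q>0$ everywhere. Take as multiplier the scalar symbol

$$A(\xi)=\int_0^{\xi_1}(\bar q-q)(s,\xi_2,\dots,\xi_d)\,ds .$$

This is a real trigonometric polynomial with uniformly bounded degree and coefficients. It commutes with $K$, $M$, $B$ and $B'$, so

$$i[P,A]=\epsilon h\,(\bar q-q)B .$$

Suppose that $P_0(\xi)\mathbf a=0$ with $|\mathbf a|=1$. Then $q(\xi)=0$, and by Lemma 2.1,

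$$(\bar q-q)\,\mathbf a^*B\mathbf a\ge c\,\bar q\,\mathbf a^*K\mathbf a=c\,\bar q\,\lambda^2\mathbf a^*M\mathbf a>0 .$$

The triples $(\lambda,\xi,\mathbf a)$ range over a compact set. Hence $(\bar q-q)B+CP_0^2\ge c$ for suitable constants, and

$$c\|W\|^2\le\frac2{\epsilon h}|\langle PW,AW\rangle|+C\|P_0W\|^2 .$$

The computations (3.2) and (3.3) apply with $\chi=1$ and the present $A$, because $AG$ is supported within $Ch$ of $\Gamma$. The terms coming from $[P,\chi]$ are now absent. Thus

$$\omega|\langle PW,AW\rangle|\le C\mathcal R(\mathcal R+\|W\|),\qquad \|P_0W\|\le C\mathcal R+C\epsilon\|W\| .$$

Since $1/h\le\omega/\lambda_0$, we obtain

$$\|W\|^2\le C\epsilon^{-1}\mathcal R(\mathcal R+\|W\|)+C\epsilon^2\|W\|^2 .$$

For small $\epsilon$, this gives $\|W\|\le C\epsilon^{-1}\mathcal R$. ∎

## 4. Exponential Stability and Convergence of the Proposed Model Reduction

### 4.1. Discrete Friedrichs Inequalities

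In (E) we need two geometric facts. Every inner cell is within $O(h)$ of a cell contained in $\Omega$. Two inner cells at distance $O(h)$ are joined by boundedly many inner cells, consecutive ones sharing a face; to see this, follow a generic path in $\Omega$ of length $O(h)$.

For cells $Q,Q'$ sharing a face, Korn's inequality and scaling give

$$\|\nabla w\|_{L^2(Q')}\le C\big(\|\mathcal Dw\|_{L^2(Q\cup Q')}+\|\nabla w\|_{L^2(Q)}\big).$$

Also, the oscillation of $w\in V_h$ on $Q$ is at most $Ch^{1-d/2}\|\nabla w\|_{L^2(Q)}$. Summing along the chains yields

$$\|\nabla w\|\le C\big(\|\mathcal Dw\|+\|\nabla w\|_{L^2(\Omega)}\big),\qquad \|\gamma_hw-\gamma w\|\le Ch^{1/2}\|\nabla w\|. \tag{4.1}$$

**Lemma 4.1.** *The following hold in (P) and (E).*

*(i) For $w\in X_h$, $\ \|w\|\le C(\|\mathcal Dw\|+\|\gamma_hw\|)$.*

*(ii) Fix $\omega_0>0$. For each $\eta\in(0,1)$ there is $C_\eta$ such that, for $w\in X_h$ and $\omega\ge\omega_0$,*

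$$\|w\|\le\eta\,\omega^{-1}\|\mathcal Dw\|+C_\eta\big(\|\gamma_hw\|+\|W\|_{-1}\big).$$

*(iii) Each $e\in\mathcal DV_h$ equals $\mathcal D\phi$ for some $\phi\in V_h$ with $\|\phi\|+\|\gamma_h\phi\|\le C\|e\|$.*

*Proof.* In (P) the mass does not couple $v$ and $p$, so we treat nodal and edge fields separately. It suffices to prove (ii) for small $\eta$, with $C\eta$ in place of the factor $\eta$.

**Nodal fields.** For $\kappa>0$, split $W=W_1+W_2$, where $W_2$ is the part with $|\xi|>h\kappa$. Let $h^{-2}K_0$ be the symbol of $\int|\mathcal Dw|^2$, and put $\Phi=h^2K_0^{-1}W_2$. Then $\|\nabla_h\Phi\|\le C\kappa^{-1}\|W_2\|$ and $\|\nabla_h^2\Phi\|\le C\|W_2\|$. Furthermore,

$$\|W_2\|^2=\int_{\mathbb R^d}\mathcal D\tilde w\cdot\overline{\mathcal D\phi}.$$

On the outer cells, use (2.5) and apply (2.6) to $\nabla_h\Phi$. This gives

$$\|W_2\|\le C\big(\kappa^{-1}\|\mathcal Dw\|+\kappa^{-1/2}\|\gamma_hw\|\big).$$

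Since $W$ has bounded support, $\|W_1\|\le C\kappa^{d/2}\|W\|$. A small fixed $\kappa$ proves (i). The choice $\kappa=\omega/\eta$ proves (ii), since then $\|W_1\|\le C_\eta\|W\|_{-1}$.

For (iii), take any preimage $\phi$ of $e$. Subtract a constant or a rigid motion so that $\|\phi\|_{H^1(\Omega)}\le C\|e\|$. The trace theorem and (4.1) bound $\gamma_h\phi$, and (i) bounds $\phi$.

**Edge fields.** We work on the discrete torus $h\mathbb Z^3/2\mathbb Z^3$. By Fourier series, each edge array has a unique orthogonal decomposition

$$Y+\nabla_h\varphi+\text{constant},$$

where $Y$ and $\varphi$ have mean zero and $\widehat Y\perp\delta$. In particular, $|\delta||\widehat Y|=|\delta\times\widehat Y|$. Every nonconstant mode has $|\delta|\ge2h$. As in (2.6), on any lattice plane $x_l=\text{const}$,

$$\|1_{\rm plane}\Phi\|^2\le Ch\|\Phi\|\big(\|\Phi\|+\|\nabla_h\Phi\|\big). \tag{4.2}$$

For (iii), extend a preimage of $e$ to the torus by even reflection as a $1$-form. Its part $Y$ has the same curl, and $\|Y\|+\|\nabla_hY\|\le C\|e\|$. By (4.2), the restriction of $Y$ to $\overline\Omega$ is the required $\phi$.

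For (i) and (ii), write $w=w^b+w^0$, where $w^b$ carries the boundary unknowns. Then

$$\|w^b\|+h\|\operatorname{curl}w^b\|\le Ch^{1/2}\|\gamma w\| .$$

Extend $w^0$ by odd reflection as a $1$-form, and decompose it. By uniqueness all three parts are odd. So the constant vanishes and $\varphi=0$ on $\Gamma$.

The curl of the extension is a sum of two arrays. One has norm at most $C\|\operatorname{curl}w\|$. The other lives on boundedly many lattice planes and has norm at most $Ch^{-1/2}\|\gamma w\|$. By (4.2), its pairing with any $\Phi$ is at most $C\|\gamma w\|(\|\Phi\|+\|\nabla_h\Phi\|)$. Splitting $Y=Y_1+Y_2$, where $Y_2$ is the part with $|\delta|>h\kappa$, we obtain

$$\|Y_2\|\le C\big(\kappa^{-1}\|\operatorname{curl}w\|+\|\gamma w\|\big),\qquad \|Y_1\|+\kappa^{-1}\|\nabla_hY_1\|\le C\|w\| .$$

Let $y_1,y_2$ be the corresponding fields on $\Omega$. The discrete Gauss law gives

$$m_h(w,w)=m_h(w,\;w^b+y_1+y_2). \tag{4.3}$$

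For $\kappa=1$ we have $Y_1=0$, and (i) follows.

For (ii), we may assume $h\omega\le\eta^3$, since otherwise $\|W\|\le C_\eta\|W\|_{-1}$. Take $\kappa=\omega/\eta$ and

$$\psi(x)=\min\{1,\ \omega\eta^{-3}\operatorname{dist}(x,\mathbb R^3\setminus\Omega)\}.$$

Within $\overline\Omega$, the array $(1-\psi)Y_1$ lives on at most $C\eta^3/(h\omega)$ lattice planes. By (4.2), its squared norm there is at most

$$C\eta^3\omega^{-1}(1+\kappa)\|w\|^2\le C\eta^2\|w\|^2 .$$

The array $\psi Y_1$, regarded on $h\mathbb Z^3$, has no boundary unknowns and satisfies $\|\psi Y_1\|_1\le C_\eta\|w\|$. Its contribution to (4.3) has modulus

$$|\langle W,(M+\epsilon T)\psi Y_1\rangle|\le C_\eta\|W\|_{-1}\|w\| .$$

Dividing (4.3) by $\|w\|$, we find

$$\|w\|\le C\eta\omega^{-1}\|\operatorname{curl}w\|+C\|\gamma w\|+C\eta\|w\|+C_\eta\|W\|_{-1}.$$

For small $\eta$, this is (ii). ∎

### 4.2. Exponential Stability Uniformly as $h\to0$

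We use Wei's form of the Gearhart–Prüss theorem [24]. If $\mathcal A$ generates a contraction semigroup on a Hilbert space and $\|(i\omega-\mathcal A)z\|\ge\sigma\|z\|$ for all real $\omega$ and all $z\in D(\mathcal A)$, then $\|e^{t\mathcal A}\|\le e^{\pi/2-\sigma t}$.

**Theorem 4.2 (Exponential Stability).** *Assume (P) or (E), and let $0<\tau\le\tau_0$. There is $\epsilon_0>0$, independent of the gain, with the following property. For every gain $C_3$ there is $c>0$ such that, for all $0<\epsilon\le\epsilon_0$ and $h\le h_0$, every solution of (2.3) with $\dot u(0)\in X_h$ satisfies*

$$E_h(t)\le e^{\pi}e^{-c\epsilon^2t}E_h(0),\qquad t\ge0 .$$

*Proof.* Let $z=(e,w)\in\mathcal H_h$ and $(i\omega-\mathcal A_h)z=y=(f,g)$. We must show that $\|z\|\le C\epsilon^{-2}\|y\|$. By complex conjugation we may take $\omega\ge0$. The equations are

$$i\omega e-\mathcal Dw=f,\qquad i\omega\,m_h(w,\phi)+(C_2e,\mathcal D\phi)+b_h(w,\phi)=m_h(g,\phi), \tag{4.4}$$

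where $(\cdot,\cdot)$ is the product of $L^2(\Omega_h)$. In Steps 1–3 we take $C_3=I$. Then $\beta:=\|\gamma_hw\|$ satisfies $\beta^2\le\|y\|\|z\|$, so it suffices to prove

$$\|z\|\le C\epsilon^{-1}(\|y\|+\beta). \tag{4.5}$$

**Step 1: small frequencies.** Let $\omega=0$. Lemma 4.1(i) gives $\|w\|\le C(\|y\|+\beta)$. The test function of Lemma 4.1(iii) gives the same bound for $\|e\|$. Hence $\|\mathcal A_h^{-1}\|\le C$. By a Neumann series, the resolvent is uniformly bounded for $\omega\le\omega_0$, with $\omega_0>0$ independent of $h$ and $\epsilon$.

**Step 2: frequencies above the spectrum.** For $\omega\ge\omega_0$, eliminating $e$ from (4.4) gives

$$a_h(w,\phi)-\omega^2m_h(w,\phi)=i\omega\,m_h(g,\phi)-(C_2f,\mathcal D\phi)-i\omega\,b_h(w,\phi). \tag{4.6}$$

Take $\phi=w$ and real parts:

$$|a_h(w,w)-\omega^2m_h(w,w)|\le C\|y\|\big(\omega\|w\|+\|\mathcal Dw\|\big). \tag{4.7}$$

Together with (4.4), this implies

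$$\omega^{-1}\|\mathcal Dw\|+\|z\|\le C(\|w\|+\|y\|). \tag{4.8}$$

By the inverse inequality, we can fix $\Lambda$ with $a_h\le\frac12\Lambda^2h^{-2}m_h$. If $\omega\ge\Lambda/h$, then (4.7) gives $\|w\|\le C\|y\|$, and (4.5) follows.

**Step 3: $\omega_0\le\omega\le\Lambda/h$.** Let $\Phi$ be any array and $\phi$ its finite element function. Applying (4.6) to $\phi|_{\Omega_h}$ shows that $PW=F+G$, where

$$\langle F,\Phi\rangle=i\omega^{-1}m_h(g,\phi)-\omega^{-2}(C_2f,\mathcal D\phi),$$

$$\langle G,\Phi\rangle=-i\omega^{-1}b_h(w,\phi)+\omega^{-2}a^{\rm out}(\tilde w,\phi)-m^{\rm out}(\tilde w,\phi).$$

Here $a^{\rm out}$ and $m^{\rm out}$ are given by the formulas for $a_h$ and $m_h$, summed over the outer cells.

We have $\|F\|_{-1}\le C\omega^{-1}\|y\|$, and $G$ is supported in $\Sigma_h$. By (2.5), (2.6) and $h\le\Lambda/\omega$,

$$|\langle G,\Phi\rangle|\le C\beta h^{-1/2}\Big[(\omega^{-1}+h)\|1_{\Sigma_h}\Phi\|+\omega^{-2}\|1_{\Sigma_h}\nabla_h\Phi\|\Big]\le C\beta\,\omega^{-1/2}\|\Phi\|_2 .$$

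So $\mathcal R\le C(\|y\|+\beta)$ in Theorem 3.4.

By (4.8) and Lemma 4.1(ii) with a small fixed $\eta$,

$$\|W\|\le C_*\big(\|y\|+\beta+\|W\|_{-1}\big),$$

where $C_*\ge1$ is independent of $\epsilon$. Apply Theorem 3.4 with $\eta=1/(2C_*)$, which determines $\epsilon_0$. It gives $\|W\|\le C\epsilon^{-1}(\|y\|+\beta)$, and (4.8) yields (4.5).

**Step 4: arbitrary gains.** Let $S$ be the resolvent at $i\omega$ for $C_3=I$, so that $\|S\|\le C\epsilon^{-2}$. The dissipation identity for the adjoint gives $\|\mathcal B_h^*S^*y\|^2\le\|y\|\|S^*y\|$. Hence $\|S\mathcal B_h\|\le C\epsilon^{-1}$. For a general gain,

$$z=Sy+S\mathcal B_h(I-C_3)\mathcal B_h^*z,\qquad \|\mathcal B_h^*z\|^2\le C\|y\|\|z\| .$$

Therefore $\|z\|\le C\epsilon^{-2}\|y\|$, where $C$ now depends on $C_3$. ∎

**Corollary 4.3.** *Fix $\tau$ and $\epsilon$ as in Theorem 4.2.*

*(i) There is $t_0$, independent of $h$, such that every control-free solution in $\mathcal H_h$ satisfies*

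$$E_h(0)\le2\int_0^{t_0}\|\gamma_h\dot u\|^2\,dt .$$

*(ii) For each gain and each $\kappa>0$, the implicit midpoint discretization of (2.3) is exponentially stable on $\mathcal H_h$, uniformly in $h$ and in $\Delta t\le\kappa h$.*

*Proof.* (i) Let $z$ be control-free, and let $\tilde z$ be the solution with $C_3=I$ and the same data. Then

$$\tfrac12\tfrac d{dt}\|z-\tilde z\|^2=\operatorname{Re}\langle\mathcal B_h^*\tilde z,\ \mathcal B_h^*z-\mathcal B_h^*\tilde z\rangle .$$

Integration gives $\int_0^{t_0}\|\mathcal B_h^*\tilde z\|^2\le\int_0^{t_0}\|\mathcal B_h^*z\|^2$. Choose $t_0$ so that $\tilde z$ has lost half its energy.

(ii) The operator $\mathcal Y=I+\int_0^\infty e^{t\mathcal A_h^*}e^{t\mathcal A_h}dt$ is bounded uniformly in $h$. In one step, $\langle\mathcal Yz^k,z^k\rangle$ decreases by at least $\Delta t\|\bar z\|^2$, where $\bar z=(z^k+z^{k+1})/2$. Since $z^k=(I-\frac{\Delta t}2\mathcal A_h)\bar z$ and $\|\mathcal A_h\|\le C/h$, this decrease is at least $c\,\Delta t\|z^k\|^2$. ∎

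### 4.3. Convergence to the PDE Model as $h\to0$

By the Lax–Milgram and Lumer–Phillips theorems, (1.2) defines a contraction semigroup $e^{t\mathcal A}$ for $z=(\mathcal Du,\dot u)$ on $\overline{\mathcal DV}\times L^2(\Omega)$. In this subsection, functions on $\Omega$ or $\Omega_h$ are extended by zero and compared in $L^2(\mathbb R^d)$.

**Theorem 4.4 (Convergence of Solutions and Energies).** *Fix $\tau,\epsilon,C_3$ as in Theorem 4.2. Let $z(0)\in\overline{\mathcal DV}\times L^2(\Omega)$, satisfying Gauss's law in (P). There are $z_h(0)\in\mathcal H_h$ converging to $z(0)$, and for any such data*

$$\sup_{t\ge0}\Big(\|z_h(t)-z(t)\|_{L^2}+|E_h(t)-E(t)|\Big)\to0\qquad(h\to0).$$

*In particular, (1.2) is exponentially stable for these data.*

*Proof.* All the rules (2.1) agree when one argument is constant on the cell. If $\phi_h\to\phi$ in $L^2$, then $\phi_h$ minus its cell means tends to zero. Hence

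$$m_h(w_h,\phi_h)\to\int_\Omega C_1w\cdot\bar\phi\qquad\text{if }w_h\rightharpoonup w,\ \phi_h\to\phi. \tag{4.9}$$

Smooth fields are dense in $V$; for the space of $p$, see [18, Theorem 3.54]. By interpolation, each $\phi\in V$ has approximants $\phi_h\in V_h$ for which $\phi_h$, $\mathcal D\phi_h$ and $\gamma_h\phi_h$ converge strongly to $\phi$, $\mathcal D\phi$ and $\gamma\phi$.

Work first on the full space $\mathcal DV_h\times V_h$. Let $(f_h,g_h)\to(f,g)$. Then $(I-\mathcal A_h)^{-1}(f_h,g_h)=(f_h+\mathcal Dw_h,w_h)$, where

$$(m_h+a_h+b_h)(w_h,\phi)=m_h(g_h,\phi)-(C_2f_h,\mathcal D\phi).$$

The functions $w_h$, $\mathcal Dw_h$ and $\gamma_hw_h$ are bounded. In (E), Korn's inequality and (4.1) give $\gamma_hw_h-\gamma w_h\to0$. Testing with approximants and using (4.9), we see that every weak limit $w$ solves the continuous resolvent equation.

Now let $\phi_h$ approximate $w$. Then $(m_h+a_h+b_h)(w_h-\phi_h,w_h-\phi_h)\to0$, because the equation expresses it through pairings of strongly convergent and weakly null sequences. So the resolvents converge strongly.

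Let $\Pi_h$ be the $L^2$ projection onto $\mathcal DV_h\times V_h$. Then $\Pi_hz\to z$, and by (4.9) the energy norms converge. In this situation, Trotter's theorem [23] states that convergence of the resolvents of contraction semigroups at one point implies convergence of the semigroups, uniformly on bounded time intervals.

To obtain data in $\mathcal H_h$, let $w_h\to w=\dot u(0)$ and remove the $m_h$-projection $n_h$ of $w_h$ onto $\mathcal G_h$. Weak limits of $n_h$ have the form $(0,\nabla\varphi)$ with $\varphi\in H_0^1(\Omega)$. By (4.9) and Gauss's law, $m_h(n_h,n_h)=m_h(w_h,n_h)\to0$.

The bound of Theorem 4.2 now passes to the limit. It makes both solutions uniformly small for large $t$, which gives convergence on $[0,\infty)$. The energies converge pointwise by (4.9). This convergence is uniform, since they are monotone, decay uniformly, and have a continuous limit. ∎

## 5. The Clamped Beam by the Lyapunov Approach

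The beam (1.1) has a clamped end, so it is not covered by Theorem 4.2. Here no small parameter is needed. Use linear splines vanishing at $x=0$ on $N\ge2$ cells of length $h=L/N$. Let $b_h$ act at $x=L$, and take

$$m_h=\sum_Q\Big[\Big(1-\frac{x_Q}L\Big)m_Q^1+\frac{x_Q}L\,m_Q^{1/\sqrt3}\Big]. \tag{5.1}$$

The model passes linearly from Finite Differences at the clamp to Finite Elements at the tip. Neither of these is uniformly stable by itself.

**Theorem 5.1.** *Let $c_1=|C_1^{1/2}C_2^{-1/2}|$ and $c_2=|C_2^{-1/2}C_3C_2^{-1/2}|$. Choose $\delta>0$ with*

$$\delta L(2c_1+c_2)\le\tfrac12,\qquad \delta L\,(C_1+C_3C_2^{-1}C_3)\le C_3 .$$

*Then every solution of (2.3) with the mass (5.1) satisfies $E_h(t)\le3e^{-\delta t/36}E_h(0)$.*

*Proof.* Take $u$ real and put $w=\dot u$. For $1\le j\le N$, let

$$e_j=\frac{u_j-u_{j-1}}h,\qquad s_j=\frac{w_j+w_{j-1}}2,\qquad d_j=w_j-w_{j-1},\qquad \kappa_j=\frac14-\frac{(j-\frac12)h}{6L}.$$

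Products of $s_j,d_j$ are taken with respect to $C_1$, and those of $e_j$ with respect to $C_2$. Thus

$$2E_h=h\sum_j\big(|s_j|^2+\kappa_j|d_j|^2+|e_j|^2\big).$$

Put $g_j=jh+L/4$. Define $(\mathcal Mu)_0=0$, $(\mathcal Mu)_N=g_Ne_N$, and $(\mathcal Mu)_j=g_j(e_j+e_{j+1})/2$ otherwise. Let $r_j=|s_j|^2-\kappa_j|d_j|^2+|e_j|^2$. Using (2.3), the identity $d_j+d_{j+1}=2(s_{j+1}-s_j)$, and summation by parts, we obtain

$$\begin{aligned}\frac d{dt}m_h(w,\mathcal Mu)={}&-\frac h2\sum_{j=1}^Nr_j+\frac h{12L}\sum_{j=1}^{N-1}g_j\,d_j\cdot d_{j+1}-\frac{g_0}2r_1\\&+\frac{g_N}2\Big(|s_N|^2+s_N\cdot d_N+\kappa_N|d_N|^2-|e_N|^2-2w_N^TC_3e_N\Big).\end{aligned}$$

At the clamp $d_1=2s_1$, so $r_1\ge0$. Since $w_N=s_N+d_N/2$, the last line is at most $L\,w_N^T(C_1+C_3C_2^{-1}C_3)w_N$. Moreover,

$$d_j\cdot d_{j+1}\le4\big(|s_j|^2+|s_{j+1}|^2\big)-\tfrac12\big(|d_j|^2+|d_{j+1}|^2\big).$$

As $L/4\le g_j\le5L/4$, the second sum contributes at most $h\sum_j(\frac56|s_j|^2-\frac1{96}|d_j|^2)$.

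Now set

$$\Psi=m_h(w,\mathcal Mu)-\tfrac{23}{48}\Big(m_h(w,u)+\tfrac12u_N^TC_3u_N\Big).$$

The bracket has derivative $m_h(w,w)-a_h(u,u)$. The interior terms of $\dot\Psi$ are therefore at most

$$-\frac h{48}\sum_j\Big(7|s_j|^2+(\tfrac12-\kappa_j)|d_j|^2+|e_j|^2\Big)\le-\frac{E_h}{24}.$$

The form $m_h$ is bounded by the lumped mass, and $u_j^TC_2u_j\le L\,a_h(u,u)$. Cauchy–Schwarz then gives $|\Psi|\le L(2c_1+c_2)E_h$. So $\mathcal L=E_h+\delta\Psi$ lies between $\frac12E_h$ and $\frac32E_h$. By the second condition on $\delta$,

$$\dot{\mathcal L}\le-\delta E_h/24\le-\delta\mathcal L/36 .$$

Grönwall's inequality completes the proof. ∎

Both conditions on $\delta$ persist when $C_1$ decreases. The rate is therefore also uniform as the permeability $\mu$ tends to zero.

## 6. Conclusions & Future Work

A spatially graded mass quadrature makes Finite Element models of the systems (P) and (E) exponentially stable uniformly in the mesh size. The mass matrix stays uniformly well conditioned, the generator has norm $O(1/h)$, and energy leaves only through the boundary feedback. No eigenvalue is computed, no branches are separated, and the model need not be changed when the gains are. For these systems and for the clamped beam, this removes the need for the spectral filtering discussed in [6].

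Several restrictions remain. The multidimensional results require constant coefficients and feedback on the whole boundary. The full Maxwell system is treated only on rectangular bars. The thresholds $\tau_0$ and $\epsilon_0$ come from compactness arguments and have not been evaluated, either analytically or by simulation. The decay rates are lower bounds and are not claimed to match those of the PDE. The natural next problems are edge elements on curved bodies, partly clamped boundaries, and the choice of grading that maximizes the decay rate.

## References

[1] M. Ainsworth and H. A. Wajid. Optimally blended spectral-finite element scheme for wave propagation and nonstandard reduced integration. *SIAM J. Numer. Anal.* 48, 2010.

[2] F. Alabau and V. Komornik. Boundary observability, controllability, and stabilization of linear elastodynamic systems. *SIAM J. Control Optim.* 37, 1999.

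[3] K. Ammari and S. Nicaise. Stabilization of a piezoelectric system. *Asymptot. Anal.* 73, 2011.

[4] J. E. Avron and I. W. Herbst. Spectral and scattering theory of Schrödinger operators related to the Stark effect. *Comm. Math. Phys.* 52, 1977.

[5] A. K. Aydın. A propagation condition for uniform boundary observability of semi-discrete wave equations in one dimension. arXiv:2612.47355.

[6] A. K. Aydın, A. Ö. Özer and J. Walterman. Robust model reductions for the boundary feedback stabilization of magnetizable piezoelectric beams. arXiv:2309.07492.

[7] H. T. Banks, K. Ito and C. Wang. Exponentially stable approximations of weakly damped wave equations. In *Estimation and Control of Distributed Parameter Systems*, 1991.

[8] C. Bardos, G. Lebeau and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.* 30, 1992.

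[9] U. Biccari, A. Marica and E. Zuazua. Propagation of one and two-dimensional discrete waves under finite difference approximation. arXiv:1806.09313.

[10] C. Castro and S. Micu. Boundary controllability of a linear semi-discrete 1-D wave equation derived from a mixed finite element method. *Numer. Math.* 102, 2006.

[11] C. Castro, S. Micu and A. Münch. Numerical approximation of the boundary control for the wave equation with mixed finite elements in a square. *IMA J. Numer. Anal.* 28, 2008.

[12] S. Ervedoza, A. Marica and E. Zuazua. Numerical meshes ensuring uniform observability of one-dimensional waves: construction and analysis. *IMA J. Numer. Anal.* 36, 2016.

[13] M. N. Guddati and B. Yue. Modified integration rules for reducing dispersion error in finite element methods. *Comput. Methods Appl. Mech. Engrg.* 193, 2004.

[14] J. A. Infante and E. Zuazua. Boundary observability for the space semi-discretizations of the 1-d wave equation. *ESAIM Math. Model. Numer. Anal.* 33, 1999.

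[15] Y. Li and X. Wang. Uniform observability of high-order fully discrete multidimensional wave equations: exponential loss and recovery. arXiv:2605.17464.

[16] J. Liu and B.-Z. Guo. A new semidiscretized order reduction finite difference scheme for uniform approximation of one-dimensional wave equation. *SIAM J. Control Optim.* 58, 2020.

[17] B. Malgrange. Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution. *Ann. Inst. Fourier* 6, 1956.

[18] P. Monk. *Finite Element Methods for Maxwell's Equations*. Oxford University Press, 2003.

[19] K. A. Morris and A. Ö. Özer. Modeling and stabilizability of voltage-actuated piezoelectric beams with magnetic effects. *SIAM J. Control Optim.* 52, 2014.

[20] S. Nicaise. Boundary observability of a numerical approximation of Maxwell's system in a cube. *Collect. Math.* 59, 2008.

[21] A. Ramos, M. Freitas, D. Almeida, S. Jesus and T. Moura. Equivalence between exponential stabilization and boundary observability for piezoelectric beams with magnetic effect. *Z. Angew. Math. Phys.* 70, 2019.

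[22] L. T. Tebou and E. Zuazua. Uniform boundary stabilization of the finite difference space discretization of the 1-d wave equation. *Adv. Comput. Math.* 26, 2007.

[23] H. F. Trotter. Approximation of semi-groups of operators. *Pacific J. Math.* 8, 1958.

[24] D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. *Sci. China Math.* 64, 2021.

[25] J. Yang. Fully dynamic theory. In *Special Topics in the Theory of Piezoelectricity*. Springer, 2009.

[26] E. Zuazua. Propagation, observation, and control of waves approximated by finite difference methods. *SIAM Rev.* 47, 2005.
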